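# Feedback Alignment in Deep Nonlinear Networks of Polylogarithmic to Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a neural network by sending errors backward through fixed random matrices. We analyze this rule in continuous time, for networks of any fixed depth with a smooth odd nonlinearity. The input dimension is proportional to the sample size $n$, and the width may lie anywhere between $\operatorname{polylog}(n)$ and $O(n)$. We show that the accumulated residual asymptotically follows the gradient flow of an explicit polynomial, and deduce that the training error becomes arbitrarily small, even for random labels. When the feedback gain exceeds a constant, the error converges to zero exponentially, and the feedback signal aligns with the backpropagated signal in every layer. We compute the angle of alignment and the out-of-sample predictions, up to errors that vanish as the gain grows.

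## 1 Introduction

Backpropagation passes errors to the hidden layers through the transposes of the forward weights. No mechanism for such weight transport is known in the brain. Lillicrap et al. [10] found that the transposes can be replaced by fixed random matrices, and called the resulting rule *feedback alignment (FA)*.

Their experiments showed two phenomena. One is *convergence*: FA trains deep nonlinear networks, although its update is not the gradient of a function of the weights. The other is *alignment*: the random feedback signal comes to make an acute angle with the signal that backpropagation would have sent.

Song, Xu and Lafferty [16] proved convergence for one nonlinear hidden layer. Their network is so wide that the readout alone can fit the data, and they showed that alignment vanishes in that regime. They left alignment in nonlinear networks open. The problem considered here is to prove both phenomena for deep nonlinear networks, from independent random initialization, when the hidden layers must learn.

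### 1.1 Summary of contributions

We solve this problem for any fixed depth, activations such as $\tanh$, and independent samples of dimension $d\asymp n$. The width $N$ may be as small as $\operatorname{polylog}(n)$, so that the network has only $n\operatorname{polylog}(n)$ parameters.

We first show that FA asymptotically minimizes an explicit potential, whose argument is the time integral of the residual. The potential is a polynomial whose degree doubles with each layer. It is coercive, so the training error becomes arbitrarily small for every positive feedback gain.

For gains above a constant, we prove exponential convergence to zero error and alignment at every layer and every sample. This needs no regularization and no initial correlation between forward and feedback weights. Out of sample, the learned change in the network function is close to a ridge regression whose penalty depends on neither depth nor width.

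Neither the readout alone nor a linear model accounts for this convergence. For independent random signs as labels, training only the readout leaves expected error at least $1-N/n$. A linear network leaves expected error at least $1-d/n$.

### 1.2 Related literature

Convergence of FA for linear networks was studied in [10, 3, 9]. For chains of linear units, Baldi, Sadowski and Lu [3] expressed each weight as a quadratic function of the preceding one. The degree doubling in our potential is a counterpart of their identity.

For nonlinear networks, the closest result is [16], which treats one hidden layer of width at least of order $n^4$. It covers discrete steps and other inputs and activations, so neither setting contains the other. Its alignment theorem is for linear networks with regularization. Robertson and Koyejo [15] derived conservation laws for piecewise linear networks, and convergence under a hypothesis of alignment along the trajectory. Refinetti et al. [14] described an alignment phase followed by a memorization phase for the direct variant of FA [13]. Bordelon and Pehlevan [6] derived infinite-width equations, and observed that only the last layer contributes in the lazy limit. Rank collapse in FA is studied in [4].

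Fan and Wang [8] propagated approximate pairwise orthogonality through random layers. They used it to replace the Hadamard products in the tangent kernel by Gram matrices plus a multiple of the identity. We use both techniques, and extend the second to an operator-norm estimate valid along a training path. The reading of such an identity term as a ridge penalty appears in [7, 12]. Approximately rank-one weight updates appear in [2]. We also use Gaussian conditioning [5], decoupling by random subsets [18], and leave-one-out comparison of trajectories [11].

## 2 Background

### 2.1 Network model and training rule

The network has $L$ hidden layers, with dimensions $d_0=d$ and $d_1=\dots=d_L=N$. For weights $\theta=(W_1,\dots,W_L,w)$ and input $x$, set
$$z^0=x,\qquad h^k=W_kz^{k-1},\qquad z^k=\sigma(h^k),\qquad f_\theta(x)=w^\top z^L .$$
Write $D^k=\operatorname{diag}\sigma'(h^k)$. The **backpropagated signals** are
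$$s^L=D^Lw,\qquad s^k=D^kW_{k+1}^\top s^{k+1}.$$
Given fixed matrices $B_2,\dots,B_L\in\mathbb R^{N\times N}$ and $B_{L+1}\in\mathbb R^{1\times N}$, the **feedback signals** are
$$\delta^{L+1}=1,\qquad \delta^k=D^kB_{k+1}^\top\delta^{k+1}.$$

A subscript $\alpha$ or $\beta$ denotes evaluation at a training input. Let $Z_k$, $S_k$ and $\Delta_k$ be the matrices with columns $z^k_\alpha/\sqrt n$, $s^k_\alpha$ and $\delta^k_\alpha$. The normalized predictions and residuals are
$$F=Z_L^\top w,\qquad r=y/\sqrt n-F,$$
so $\|r\|^2$ is the mean squared training error. Feedback alignment with **gain** $\lambda>0$ is the flow
$$\dot W_k=\lambda\,\Delta_k\operatorname{diag}(r)Z_{k-1}^\top,\qquad \dot w=Z_Lr. \tag{1}$$
Equivalently, all layers share one learning rate and the top feedback matrix is $\lambda B_{L+1}$. Replacing $\lambda\Delta_k$ by $S_k$ would give gradient flow.

### 2.2 The feedback kernel

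Abbreviate (1) as $\dot\theta=G(\theta)r$, and let $J(\theta)$ be the Jacobian of $F$. The chain rule gives $\dot r=-\mathcal K(\theta)r$, where
$$\mathcal K=JG=Z_L^\top Z_L+\lambda\sum_{k=1}^L(S_k^\top\Delta_k)\odot(Z_{k-1}^\top Z_{k-1}) \tag{2}$$
and $\odot$ is the entrywise product. The first term has rank at most $N$. The others need not be symmetric or positive. For any square matrix, we write $\mathcal K\succeq c$ if $u^\top\mathcal Ku\ge c\|u\|^2$ for all $u$.

## 3 Main results

### 3.1 Assumptions

From now on, network quantities written without an argument are evaluated at initialization. Unsubscripted norms are Euclidean for vectors and operator norms for matrices. "With high probability" means with probability tending to one.

**Assumption 3.1.** The depth $L$, the activation $\sigma$ and a constant $C_0$ are fixed as $n\to\infty$.

(a) $n/C_0\le d\le C_0n$ and $(\log n)^{C_L}\le N\le C_0n$, where $C_L$ is a sufficiently large constant depending only on $L$.

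(b) $\sigma$ is odd, nondecreasing, not linear, and $C^2$ with $\sigma'$ and $\sigma''$ bounded.

(c) The pairs $(x_\alpha,y_\alpha)$ are independent, with $|y_\alpha|\le1$ and $\sum_\alpha\mathbb Ey_\alpha^2\ge n/C_0$. Each $x_\alpha$ has the law of $\mathcal X(g)$, where $g$ is a standard Gaussian vector, $\mathcal X$ is odd and $C_0$-Lipschitz, and $\mathbb E\|\mathcal X(g)\|^2=d$.

(d) All initial and feedback weights are independent centered Gaussians, independent of the data. Entries of $W_k$ have variance $1/d_{k-1}$, and entries of $B_k$ have variance $1/N$. Entries of $w$ have variance $\varsigma^2/N$ for some $\varsigma\in[0,1]$.

Part (c) includes inputs $\mathcal N(0,\Sigma)$ with $\operatorname{Tr}\Sigma=d$ and $\|\Sigma\|$ bounded. The labels may be fixed in advance, or be noisy functions of their inputs.

Let $q_0=1$. For $k=1,\dots,L$ and $\zeta_k\sim\mathcal N(0,q_{k-1})$, define the positive numbers
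$$q_k=\mathbb E\sigma(\zeta_k)^2,\qquad \kappa_k=\mathbb E\sigma'(\zeta_k),\qquad \nu_k=\frac{\operatorname{Var}\sigma'(\zeta_k)}{\kappa_k^2},\qquad \tau_k=\nu_kq_{k-1}\frac{d_{k-1}}n .$$
Set $\tau_{L+1}=0$.

### 3.2 A potential for feedback alignment

Replacing each $D^k$ by $\kappa_k$ gives the mean feedback signals and their forward images:
$$b_{L+1}=1,\quad b_k=\kappa_kB_{k+1}^\top b_{k+1},\qquad v_{kk}=\kappa_kb_k,\quad v_{\ell k}=\kappa_\ell W_\ell v_{\ell-1,k}\quad(\ell>k).$$
For $R\in\mathbb R^n$ and $k=1,\dots,L+1$, define recursively
$$p_k(R)=Z_{k-1}R+\lambda\sum_{j=1}^{k-1}\phi_j(R)\,v_{k-1,j},\qquad \phi_k(R)=\frac12\|p_k(R)\|^2+\frac{\tau_k}2\|R\|^2. \tag{3}$$
The **potential** is $\Phi=\phi_{L+1}$, a polynomial of degree $2^{L+1}$. Let $\bar R(t)$ be the gradient flow of $\Phi(R)-\langle r(0),R\rangle$ started at $0$.

**Theorem 3.2.** Under Assumption 3.1, fix any $\lambda,T>0$. With high probability the flow (1) exists on $[0,T]$, and uniformly on this interval,
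$$\begin{aligned}
r(t)&=r(0)-\nabla\Phi(\bar R(t))+o(1),\\
w(t)&=w+p_{L+1}(\bar R(t))+o(1),\\
W_k(t)&=W_k+\lambda\,b_k\,p_k(\bar R(t))^\top+o(1).
\end{aligned}$$
Moreover, $\int_0^T\|r(t)\|^2dt\le C_\lambda$, where $C_\lambda$ does not depend on $T$ or $n$.

Thus the error falls below any fixed $\eta>0$ by time $C_\lambda/\eta$. Each hidden matrix changes, in operator norm, by approximately a rank-one matrix.

### 3.3 Exponential convergence and alignment

For large gain, the highest-degree part of $\Phi$ dominates, and this part is convex. The size of the remaining terms is governed by
$$\rho=\lambda^{1/(2^{L+1}-1)}.$$

**Theorem 3.3.** Under Assumption 3.1, there are constants $\lambda_0,C,c>0$, depending only on $L,\sigma,C_0$, such that for each fixed $\lambda\ge\lambda_0$ the following hold with high probability.

(a) The flow exists for all time, the weights converge to a limit $\theta(\infty)$, and
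$$\|r(t)\|^2\le Ce^{-c\lambda t/\rho}\qquad\text{for all }t\ge0 .$$

(b) For all $t\ge C\rho/\lambda$, all layers $k$ and all samples $\alpha$,
$$\cos\angle\big(s^k_\alpha(t),\delta^k_\alpha(t)\big)\ge c\rho^{1-2^k},$$
$$\Big|\cos\angle\big(s^k_\alpha(t)-s^k_\alpha(0),\,\delta^k_\alpha(t)\big)-\prod_{j=k+1}^L(1+\nu_j)^{-1/2}\Big|\le\frac C\rho .$$

At initialization, $\langle s^k_\alpha,\delta^k_\alpha\rangle\to0$ by Lemma B.1 below, so the alignment is created by training. If the readout starts at zero, then $s^k_\alpha(0)=0$ and the last display gives the alignment angle itself. Each nonlinear layer above layer $k$ multiplies its cosine by $\mathbb E\sigma'/(\mathbb E\sigma'^2)^{1/2}$.

### 3.4 Extension to out-of-sample predictions

Let $\hat u$ be the ridge estimator fitted to the initial residuals,
$$\hat u=\arg\min_{u\in\mathbb R^d}\ \frac1n\sum_{\alpha=1}^n\big(y_\alpha-f_{\theta(0)}(x_\alpha)-u^\top x_\alpha\big)^2+\frac{\nu_1d}n\|u\|^2 .$$

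**Theorem 3.4.** In the setting of Theorem 3.3, let $x_{n+1},\dots,x_{2n}$ be fresh independent inputs. With high probability,
$$\frac1n\sum_{\alpha=n+1}^{2n}\big(f_{\theta(\infty)}(x_\alpha)-f_{\theta(0)}(x_\alpha)-\hat u^\top x_\alpha\big)^2\le\frac C{\rho^2}.$$

## 4 Conclusion

We have shown that FA fits deep nonlinear networks far narrower than the sample size, and that its dynamics are asymptotically a gradient flow in the accumulated residual. At large gain, alignment makes the feedback kernel positive, and this yields exact interpolation.

At small gain, we prove arbitrarily small error, but not convergence to zero or alignment. We also do not treat discrete steps, activations that are not odd, or input dimensions $d\ll n$.

## A Overview of the proofs and preliminary facts

Appendix B establishes the properties of the initialization that we need. Appendix C derives the potential deterministically, for any path on which no sample's pre-activations move too far. Appendix D verifies this condition by deleting one sample at a time, and proves Theorem 3.2. Appendix E shows that the kernel becomes positive at large gain, and proves Theorems 3.3 and 3.4.

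**Notation.** The constants $C,c>0$ do not depend on $n,d,N$ and may change between uses. The symbol $\varepsilon$ denotes a bound $C(\log n)^aN^{-a'}$, where $a,a'>0$ depend only on $L$ and may also change. Only finitely many exponent pairs occur. We choose $C_L\ge2$ so large that each such bound is at most a negative power of $N$ for large $n$.

We write $X\approx Y$ if $\|X-Y\|\le\varepsilon$, and $X\approx_FY$ if $\|X-Y\|_F\le\varepsilon$. Both are uniform over samples and times. The matrix with columns $a_\alpha$ is written $(a_\alpha)_\alpha$.

We use four standard facts.

**(P1)** For a locally Lipschitz integrable function $\psi$ of a standard Gaussian vector and $p\ge2$,
$$\|\psi-\mathbb E\psi\|_{L^p}\le C\sqrt p\,\big\|\|\nabla\psi\|\big\|_{L^p}$$
[1, Eq. (3)]. This also holds for functions of an input $x=\mathcal X(g)$, and odd functions of $x$ have mean zero. In particular, if $z(x)$ is odd and $C$-Lipschitz, then for any vector $u$ and matrix $E$,
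$$\|\langle u,z\rangle\|_{L^p}\le C\sqrt p\,\|u\|,\qquad \big\|\|Ez\|\big\|_{L^p}\le C\big(\|E\|_F+\sqrt p\,\|E\|\big). \tag{4}$$

**(P2)** Consider a matrix with at most $C_0n$ rows and at most $n$ independent centered columns, each of sub-Gaussian norm at most $\psi$. Its norm is at most $C\psi\sqrt n$ with probability $1-e^{-3n}$. This is the usual net argument [18, Section 4.4].

**(P3)** For independent $n\times n$ random matrices $X_i$,
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le C\sqrt{\log n}\,\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}.$$
This follows from symmetrization and [17, Theorem 4.1.1].

**(P4)** For matrices $S=(s_\alpha)_\alpha$ and $\Delta=(\delta_\alpha)_\alpha$, and any $n\times n$ matrix $K$,
$$\|(S^\top\Delta)\odot K\|\le\|K\|\max_\alpha\|s_\alpha\|\max_\beta\|\delta_\beta\|.$$
To see this, expand $S^\top\Delta$ over rows and apply Cauchy–Schwarz.

**Definition A.1.** A family $(a_\alpha)$ has **center** $\bar a$ if all these vectors have norm at most $C$, and for all $\alpha\ne\beta$,
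$$\langle a_\alpha,a_\beta\rangle\approx\langle a_\alpha,\bar a\rangle\approx\|\bar a\|^2 .$$

**Proposition A.2.** If $(a_\alpha)$ has center $\bar a$, then for every $u\in\mathbb R^n$,
$$\|(u_\alpha a_\alpha)_\alpha-\bar au^\top\|\le C\|u\|_\infty+\varepsilon\|u\|.$$

*Proof.* Consider the Gram matrix of the vectors $u_\alpha(a_\alpha-\bar a)$. Its diagonal part has norm at most $C\|u\|_\infty^2$. Its off-diagonal part has Frobenius norm at most $\varepsilon\|u\|^2$. ∎

## B Approximate orthogonality at initialization

Define the forward propagators
$$P^{kk}_\alpha=I,\qquad P^{\ell k}_\alpha=W_\ell D^{\ell-1}_\alpha P^{\ell-1,k}_\alpha\quad(\ell>k),$$
and set
$$\xi^k_\alpha=\delta^k_\alpha-b_k,\qquad \Xi_k=(\xi^k_\alpha)_\alpha,\qquad K_k=Z_k^\top Z_k,\qquad \Gamma_k[\alpha,\beta]=\langle D^k_\alpha b_k,\delta^k_\beta\rangle .$$
No constant in this appendix depends on $\lambda$.

**Lemma B.1.** With high probability, the following hold for all samples and all $k\le\ell\le L$ for which the quantities are defined.

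(a) All weight and feedback matrices, $w$, and $Z_k$ have norm at most $C$. Also $c\le\|r(0)\|\le C$, and $\langle z^k_\alpha,z^k_\beta\rangle/d_k\approx q_k\mathbf 1\{\alpha=\beta\}$.

(b) The entries of
$$B_{k+1}^\top\delta^{k+1}_\alpha,\qquad P^{\ell k}_\alpha b_k,\qquad P^{\ell k}_\alpha\delta^k_\alpha,\qquad w,\qquad W_{k+1}^\top s^{k+1}_\alpha$$
are bounded by $C\sqrt{\log n/N}$. Moreover, $\langle w,v_{Lk}\rangle$, $\langle s^k_\alpha,b_k\rangle$ and $\langle s^k_\alpha,\delta^k_\beta\rangle$ are all $\approx0$.

(c) The families $\delta^k_\alpha$, $D^\ell_\alpha P^{\ell k}_\alpha b_k$ and $D^\ell_\alpha P^{\ell k}_\alpha\delta^k_\alpha$ have centers $b_k$, $v_{\ell k}$ and $(1+\nu_k)v_{\ell k}$, respectively.

(d) We have $\|b_k\|^2\approx\prod_{j=k}^L\kappa_j^2$, and
$$\begin{aligned}
\langle b_k,D^k_\alpha b_k\rangle&\approx\kappa_k\|b_k\|^2, & \|D^k_\alpha b_k\|^2&\approx\kappa_k^2(1+\nu_k)\|b_k\|^2,\\
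\|\delta^k_\alpha\|^2&\approx\|b_k\|^2\prod_{j=k}^L(1+\nu_j), & \Gamma_k[\alpha,\beta]&\approx\kappa_k\|b_k\|^2\big(1+\nu_k\mathbf 1\{\alpha=\beta\}\big).
\end{aligned}$$

*Proof.* (a) The bounds for Gaussian matrices are standard. Given these, $z^k(x)$ is odd and $C$-Lipschitz, so (4) and (P2) bound $\|Z_k\|$. Hoeffding's inequality gives $\|y\|^2\ge cn$. Independence of $w$ gives $\langle F,y\rangle/\sqrt n\approx0$. The bounds on $r(0)$ follow.

By (P1) and a union bound,
$$\big|\|x_\alpha\|-\sqrt d\big|\le C\sqrt{\log n},\qquad |\langle x_\alpha,x_\beta\rangle|\le C\sqrt{d\log n}\quad(\alpha\ne\beta). \tag{5}$$
We propagate this as in [8]. Fix $\alpha\ne\beta$ and condition on layer $k-1$. The $N$ coordinate pairs of $(h^k_\alpha,h^k_\beta)$ are i.i.d. centered Gaussians with covariance $\approx q_{k-1}I$. Each pair can be coupled, to within $\varepsilon$ in $L^2$, with two independent copies of $\zeta_k$.

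Now $\sigma$ is odd and Lipschitz, and $\sigma'$ is bounded and Lipschitz. Bernstein's inequality and a union bound therefore give the claim for layer $k$. They also give, for $i,j\in\{0,1,2\}$,
$$\frac1N\operatorname{Tr}(D^k_\alpha)^i(D^k_\beta)^j\approx m^k_{ij}(\alpha,\beta):=\begin{cases}\mathbb E[\sigma'(\zeta_k)^i]\,\mathbb E[\sigma'(\zeta_k)^j],&\alpha\ne\beta,\\ \mathbb E[\sigma'(\zeta_k)^{i+j}],&\alpha=\beta.\end{cases}$$

(b) Each vector in (b) and (c) is the image of $B_{L+1}^\top$, or of $w$, under an independent matrix of norm at most $C$. Its inner product with a unit vector independent of that Gaussian vector is at most $C\sqrt{\log n/N}$, with probability $1-n^{-4}$. A union bound proves (b).

(c, d) We claim that
$$\big\langle(D^\ell_\alpha)^iUa,\,(D^\ell_\beta)^jUa'\big\rangle\approx m^\ell_{ij}(\alpha,\beta)\,\langle a,a'\rangle \tag{6}$$
in two cases.

In the first case, $U=B_{\ell+1}^\top$ and $a,a'\in\{\delta^{\ell+1}_\alpha,\delta^{\ell+1}_\beta,b_{\ell+1}\}$. Then $U$ is independent of the other factors, and (6) follows from Bernstein's inequality over its rows.

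In the second case, $U=W_\ell$ with $\ell>k$. Here $a,a'$ are members, at samples $\alpha,\beta$, or centers of the last two families in (c) at layer $\ell-1$. Let $\Pi$ project onto the span of $z^{\ell-1}_\alpha$ and $z^{\ell-1}_\beta$. The vectors $a,a'$ and the matrices $D^\ell_\alpha,D^\ell_\beta$ depend on $W_\ell$ only through $W_\ell\Pi$. With an independent copy $W'$, set
$$\widetilde W=W'\Pi+W_\ell(I-\Pi).$$
This is a Gaussian matrix independent of those factors. The argument for (b) gives $\Pi a\approx0$ and $\Pi a'\approx0$. We may thus replace $W_\ell$ by $\widetilde W$, and argue as in the first case.

By (6), if $(a_\alpha)$ has center $\bar a$, then $(D^\ell_\alpha)^jUa_\alpha$ has center $\mathbb E[\sigma'(\zeta_\ell)^j]U\bar a$. Downward induction gives the center of $\delta^k_\alpha$. Next, write
$$D^k_\alpha b_k=\kappa_kD^k_\alpha B_{k+1}^\top b_{k+1},\qquad D^k_\alpha\delta^k_\alpha=(D^k_\alpha)^2B_{k+1}^\top\delta^{k+1}_\alpha .$$
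This gives the other two centers for $\ell=k$, and upward induction gives them for $\ell>k$. Part (d) follows from the first case of (6) by downward induction. ∎

The next lemma controls the effect of one sample's feedback fluctuation on the other samples. It must hold uniformly in $R$, because the residual depends on all the data and weights. Set
$$o^k_\beta(R)=\sum_{\alpha\ne\beta}K_{k-1}[\alpha,\beta]\,R_\alpha\,\xi^k_\alpha .$$

**Lemma B.2.** With high probability, for all $k\le\ell$ and all $R\in\mathbb R^n$,
$$\big\|(D^\ell_\beta P^{\ell k}_\beta o^k_\beta(R))_\beta\big\|+\Big(\sum_\beta\|P^{\ell k}_\beta o^k_\beta(R)\|_\infty^2\Big)^{1/2}\le\varepsilon\sqrt n\,\|R\|_\infty .$$

*Proof.* The left side is a seminorm in $R$, so it suffices to treat $R\in\{\pm n^{-1/2}\}^n$. For $I\subset[n]$, let $E_I=\Xi_k\operatorname{diag}(R\odot\mathbf 1_I)Z_{k-1}^\top$. Averaging over subsets gives
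$$o^k_\beta(R)=4\cdot2^{-n}\sum_I\mathbf 1\{\beta\notin I\}\,E_Iz^{k-1}_\beta/\sqrt n. \tag{7}$$
By Lemma B.1 and Proposition A.2, with high probability every $E_I$ satisfies
$$\|E\|_F\le C,\qquad \|E\|\le\varepsilon_1, \tag{8}$$
for one fixed bound $\varepsilon_1$ of the form $\varepsilon$.

Fix weights of bounded norm and a matrix $E$ satisfying (8). For a fresh input $x$ and a unit vector $u$, put
$$\eta^j=P^{jk}(x)Ez^{k-1}(x),\qquad \chi_j=\|\eta^j\|_\infty,\qquad Y_{j,u}=\langle u,D^j(x)\eta^j\rangle .$$
We show that $\chi_j$ and $Y_{j,u}$ have small sub-Gaussian norms.

Each $Y_{j,u}$ is odd in $x$. The Jacobian of $D^j\eta^j$ in $x$ is
$$\operatorname{diag}\big(\sigma''(h^j)\odot\eta^j\big)\,\partial h^j+D^j\,\partial\eta^j .$$
Hence $\|\nabla Y_{j,u}\|\le C(\varepsilon_1+\chi_k+\dots+\chi_j)$. Each coordinate of $\eta^{j+1}$ is a bounded multiple of some $Y_{j,u}$. For $p\ge\log N$, a maximum over $N$ coordinates increases the $L^p$ norm by a factor at most $e$. Starting from (4) and applying (P1) once per layer, we obtain
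$$\|\chi_j\|_{L^p}+\|Y_{j,u}\|_{L^p}\le Cp^{(L+1)/2}\varepsilon_1\qquad(p\ge\log N).$$

Both variables are also bounded by $C\|Ez^{k-1}\|$. By (4), their $L^p$ norms are therefore at most $C(1+\sqrt p\,\varepsilon_1)$. Put $p_0=\varepsilon_1^{-1/(L+1)}$, which exceeds $\log N$ for large $n$. Use the first bound at $p_0$ for all $p\le p_0$, and the second bound for $p>p_0$. This shows that both sub-Gaussian norms are at most $\varepsilon_2=C\varepsilon_1^{1/(2L+2)}$.

Now fix $I$ and $R$. Condition on the weights and the inputs in $I$, and suppose $E_I$ satisfies (8). The inputs outside $I$ remain independent. By (P2) and Bernstein's inequality, the $I$th term of (7) has both of the required norms at most $C\varepsilon_2$, with probability $1-2e^{-3n}$. A union bound over the $4^n$ pairs $(I,R)$ and the triangle inequality finish the proof. ∎

**Lemma B.3.** With high probability, $(S_k^\top\Delta_k)\odot K_{k-1}\approx0$ for every $k$, and $\Gamma_1\odot K_0\succeq c$.

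*Proof.* Let $g_i$ be the $i$th column of $B_{k+1}$, and define the $n\times n$ diagonal matrices
$$\Lambda_i=\operatorname{diag}\big(\sigma'(h^k_\alpha)_i\big)_\alpha,\qquad \Omega_i=\operatorname{diag}\big(\langle g_i,\delta^{k+1}_\beta\rangle\big)_\beta .$$
Then
$$(S_k^\top\Delta_k)\odot K_{k-1}=\sum_{i=1}^N\operatorname{diag}\big((s^k_\alpha)_i\big)_\alpha\,K_{k-1}\Lambda_i\Omega_i .$$
Condition on everything except $B_{k+1}$. The summands are independent and centered. By Lemma B.1(b), their expected squared norms are at most $C\log^2n/N^2$. The first claim follows from (P3) and Markov's inequality.

For $k=1$, we similarly have
$$\Gamma_1\odot K_0=\kappa_1\sum_i\langle g_i,b_2\rangle\,\Lambda_iK_0\Lambda_i\Omega_i .$$
Apply (P3) over $B_2$, and use $\langle b_2,\delta^2_\beta\rangle\approx\|b_2\|^2$. Then apply (P3) over the rows of $W_1$. This gives
$$\Gamma_1\odot K_0\approx\kappa_1\|b_2\|^2\,\mathbb E_{W_1}[\Lambda_1K_0\Lambda_1].$$

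Let $a_{j\alpha}$ be the $j$th orthonormal Hermite coefficient of $u\mapsto\sigma'(u\|x_\alpha\|/\sqrt d)$. The last expectation is the sum over $j\ge0$ of the matrices with entries
$$a_{j\alpha}a_{j\beta}\,\big(\cos\angle(x_\alpha,x_\beta)\big)^j\,K_0[\alpha,\beta].$$
Each is positive semidefinite by the Schur product theorem. Since $\sigma'$ is even and nonconstant, some fixed $j\ge2$ has $|a_{j\alpha}|\ge c$ for all $\alpha$. By (5), that matrix has diagonal entries at least $c$ and off-diagonal entries $O((\log n/n)^{3/2})$. Gershgorin's theorem gives the second claim. ∎

We work from now on in the event where Lemmas B.1–B.3 hold.

## C Reduction to the potential

Let $\mathcal B_M$ be the Euclidean ball of radius $M$ around $\theta(0)$. In this appendix and the next, constants may depend on $\lambda$, on $M$, and on the bounds $A$ and $T$ below.

Call $\theta$ **$\Lambda$-regular** if, for all $\alpha$ and $k$,
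$$|f_\theta(x_\alpha)|\le\Lambda\log n,\qquad \|h^k_\alpha(\theta)-h^k_\alpha\|\le\Lambda\log n .$$
**Regular** means $\Lambda$-regular for a fixed constant $\Lambda$.

### C.1 Basic bounds

**Proposition C.1.** (a) On $\mathcal B_M$, the norms of $Z_k(\theta)$ and $G(\theta)$ are at most $C$. The maps from $\theta$ to $(h^k_\alpha(\theta)/\sqrt n)_\alpha$, $Z_k(\theta)$ and $F(\theta)$ are $C$-Lipschitz in Frobenius norm.

(b) A path from $\theta(0)$ with $\dot\theta=G(\theta)u$ and $\int\|u\|\le A$ stays in $\mathcal B_M$, for a constant $M=M(A,\lambda)$.

(c) Let $\theta,\theta'\in\mathcal B_M$ with $\theta$ regular. Then $\delta^k_\alpha(\theta)\approx\delta^k_\alpha$. Also $D^k_\alpha(\theta)a\approx D^k_\alpha a$ whenever $\|a\|_\infty\le\varepsilon$. For every $u$,
$$\|(G(\theta)-G(\theta'))u\|\le\big(C\|u\|+\varepsilon\sqrt n\,\|u\|_\infty\big)\|\theta-\theta'\|. \tag{9}$$
If $\theta'$ is also regular, then $\|G(\theta)-G(\theta')\|\le C\|\theta-\theta'\|+\varepsilon$.

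*Proof.* The bound $\|\delta^k_\alpha(\theta)\|\le C$ holds for every $\theta$, so $\|\Delta_k(\theta)\operatorname{diag}(u)\|_F\le C\|u\|$. Also,
$$\|Z_k(\theta)-Z_k(\theta')\|_F\le C\|W_k(\theta)-W_k(\theta')\|_F\|Z_{k-1}(\theta)\|+C\|W_k(\theta')\|\,\|Z_{k-1}(\theta)-Z_{k-1}(\theta')\|_F,$$
and the same bound holds for the normalized pre-activations. Induction on $k$ gives (a). It also gives (b), because the speed of $W_k$ is bounded in terms of lower layers only.

For (c), note that $\|(D^k_\alpha(\theta)-D^k_\alpha(\theta'))a\|\le C\|a\|_\infty\|h^k_\alpha(\theta)-h^k_\alpha(\theta')\|$. Telescoping the feedback recursion gives
$$\|\delta^k_\alpha(\theta)-\delta^k_\alpha(\theta')\|\le C\sum_{j\ge k}\|B_{j+1}^\top\delta^{j+1}_\alpha(\theta)\|_\infty\,\|h^j_\alpha(\theta)-h^j_\alpha(\theta')\| .$$
Apply this first to the pair $(\theta(0),\theta)$, using Lemma B.1(b). It shows that $\delta^k_\alpha(\theta)\approx\delta^k_\alpha$, and hence that the sup norms above are at most $\varepsilon$ at $\theta$ as well. Applying it to $(\theta,\theta')$ and using (a) then gives
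$$\|\Delta_k(\theta)-\Delta_k(\theta')\|_F\le\varepsilon\sqrt n\,\|\theta-\theta'\| .$$
This and (a) imply (9). For the last claim, use $\delta^k_\alpha(\theta)\approx\delta^k_\alpha(\theta')$ instead. ∎

### C.2 Approximation along a regular path

Write $\partial p_k$ for the Jacobian of $p_k$. Differentiating (3) gives
$$\partial p_{k+1}=Z_k+\lambda\sum_{j\le k}v_{kj}\nabla\phi_j^\top,\qquad \nabla\phi_k=(\partial p_k)^\top p_k+\tau_kR. \tag{10}$$

**Lemma C.2.** Let $\dot\theta=G(\theta)u$ on $[0,t_1]$, where $t_1\le\log^2n$. Suppose the path is regular, $\int_0^{t_1}\|u\|\le A$, and $\|u(t)\|_\infty\le C\log n/\sqrt n$. Put $R=R(t)=\int_0^tu$. Then
$$Z_k(t)\approx\partial p_{k+1}(R),\qquad W_k(t)\approx W_k+\lambda b_kp_k(R)^\top,\qquad w(t)\approx w+p_{L+1}(R), \tag{11}$$
and $F(t)\approx F(0)+\nabla\Phi(R)$.

*Proof.* Note that $\|R\|\le A$ and $\sqrt n\,\|R\|_\infty\le C\log^3n$. Define the bounded vectors
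$$\pi_k(t)=\int_0^tZ_{k-1}(s)u(s)\,ds,\qquad V_k(t)=Z_{k-1}(t)^\top\pi_k(t).$$

**Weights.** Integrate the equation for $W_k$. By Proposition C.1(c), replacing $\Delta_k(s)$ by $\Delta_k=b_k\mathbf 1^\top+\Xi_k$ costs $\varepsilon$ in Frobenius norm. In the term containing $\Xi_k$, we may also replace $Z_{k-1}(s)$ by $Z_{k-1}$. Indeed, their difference has bounded Frobenius norm, and $\int\|\Xi_k\operatorname{diag}(u)\|\le\varepsilon$ by Proposition A.2. Thus
$$W_k(t)-W_k\approx_F\lambda b_k\pi_k^\top+\lambda E_k,\qquad E_k:=\Xi_k\operatorname{diag}(R)Z_{k-1}^\top\approx0. \tag{12}$$

Multiply by $Z_{k-1}(t)$, and use $\|E_k\|\,\|Z_{k-1}(t)-Z_{k-1}\|_F\le\varepsilon$. We get
$$(W_k(t)-W_k)Z_{k-1}(t)\approx_F\lambda b_kV_k^\top+\lambda E_kZ_{k-1}=:(g^k_\beta)_\beta . \tag{13}$$
The columns on the right are
$$g^k_\beta=\lambda\Big(V_{k,\beta}\,b_k+K_{k-1}[\beta,\beta]\,R_\beta\,\xi^k_\beta+o^k_\beta(R)\Big).$$
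Column $\beta$ on the left of (13) equals
$$\big(h^k_\beta(t)-h^k_\beta-W_k(z^{k-1}_\beta(t)-z^{k-1}_\beta)\big)/\sqrt n,$$
which is $\approx0$ by regularity. Since $E_k\approx0$ and $\|b_k\|\ge c$, it follows that $\|V_k\|_\infty\le\varepsilon$.

**Linearizing the activations.** Put $\eta^\ell_\beta=\sum_{k\le\ell}P^{\ell k}_\beta g^k_\beta$. Lemmas B.1(b) and B.2 give $\sum_\beta\|\eta^\ell_\beta\|_\infty^2\le\varepsilon$. We claim that
$$\big((h^\ell_\beta(t)-h^\ell_\beta)/\sqrt n\big)_\beta\approx_F(\eta^\ell_\beta)_\beta,\qquad Z_\ell(t)-Z_\ell\approx_F(D^\ell_\beta\eta^\ell_\beta)_\beta . \tag{14}$$

We induct on $\ell$, noting that $Z_0$ does not move. The first relation follows from (13) and the second relation at layer $\ell-1$. For the second, let $a=h^\ell_\beta(t)-h^\ell_\beta$. Taylor's theorem and regularity give
$$\|z^\ell_\beta(t)-z^\ell_\beta-D^\ell_\beta a\|\le C\|a\|\,\|a\|_\infty\le C\sqrt n\log n\,\big(\|\eta^\ell_\beta\|_\infty+\|a/\sqrt n-\eta^\ell_\beta\|\big).$$
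Dividing by $\sqrt n$ and summing squares proves (14).

**Passing to the centers.** Substitute the three terms of $g^k_\beta$ into (14).

- By Lemma B.1(c) and Proposition A.2, the first contributes $\approx\lambda v_{\ell k}V_k^\top$.
- The second contributes $\approx\lambda\tau_kv_{\ell k}R^\top$. Here we use the same results, together with $\xi^k_\beta=\delta^k_\beta-b_k$ and $K_{k-1}[\beta,\beta]\approx q_{k-1}d_{k-1}/n$.
- The third contributes $\approx0$ by Lemma B.2.

Therefore
$$Z_\ell(t)\approx Z_\ell+\lambda\sum_{k\le\ell}v_{\ell k}(V_k+\tau_kR)^\top . \tag{15}$$

**Integrating.** We have $Z_0=\partial p_1$. Suppose $Z_{j-1}(s)\approx\partial p_j(R(s))$ for all $j\le k$ and all $s\le t_1$. By the chain rule and $p_j(0)=0$,
$$\pi_j(t)\approx\int_0^t\partial p_j(R(s))\,\dot R(s)\,ds=p_j(R(t)).$$
Then $V_j+\tau_jR\approx\nabla\phi_j(R)$ by (10), and (15) yields $Z_k(t)\approx\partial p_{k+1}(R)$. This closes the induction. The rest of (11) follows from (12) and $w(t)=w+\pi_{L+1}(t)$.

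Finally, $F(t)\approx(\partial p_{L+1})^\top(w+p_{L+1})$. Since $\langle w,v_{Lk}\rangle\approx0$ and $\tau_{L+1}=0$, this is $\approx F(0)+\nabla\Phi(R)$. ∎

## D Analysis on bounded time intervals

### D.1 Leave-one-out trajectories

**Lemma D.1.** Fix initial weights of bounded norm and a curve in $\mathcal B_M$ of length at most $n$. For an independent input $x$, with probability $1-n^{-2}$, every $\theta$ on the curve satisfies
$$|f_\theta(x)|+\max_k\|h^k(x;\theta)-h^k(x;\theta(0))\|\le C\sqrt{\log n}.$$

*Proof.* For fixed $\theta$, the function $f_\theta$ is odd and $C$-Lipschitz. The second term is at most $C\sum_k\|(W_k(\theta)-W_k)z^{k-1}(x;\theta(0))\|$. By (4), the stated bound holds at this $\theta$ with probability $1-n^{-5}$.

Take a union bound over an $n^{-1}$-net of the curve, which needs at most $n^2+1$ points. Except with exponentially small probability, $\|x\|\le C\sqrt n$. Both terms are then $C\sqrt n$-Lipschitz in $\theta$, which extends the bound to the whole curve. ∎

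Fix $A$, take $M=M(A,\lambda)$ from Proposition C.1, and put $\iota=\sqrt{\log n/n}$. For each $\alpha$, let $\theta^{(\alpha)}$ follow (1) from $\theta(0)$, with the $\alpha$th entry of $r$ replaced by zero. Stop it if it reaches the boundary of $\mathcal B_{M+1}$ or length $n$. This path is independent of $(x_\alpha,y_\alpha)$. Hence, with high probability, Lemma D.1 applies to all the pairs $(\theta^{(\alpha)},x_\alpha)$.

Write $\omega_\alpha=\theta-\theta^{(\alpha)}$. By Proposition C.1(a), for $\theta(t)\in\mathcal B_M$ and large $n$,
$$\max_\alpha\|\omega_\alpha(t)\|\le C\iota\quad\Longrightarrow\quad\theta(t)\text{ is }\tfrac12\text{-regular}. \tag{16}$$

Fix $\alpha$, and abbreviate $\omega=\omega_\alpha$ and $\theta'=\theta^{(\alpha)}$. Consider times $t\le\log^2n$ up to which
$$\int_0^t\|r\|\le A,\qquad \theta\text{ is 1-regular},\qquad \|\omega\|\le\log n/\sqrt n. \tag{17}$$
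The path $\theta'$ has bounded speed and has not been stopped. Let $\bar J$ be the average of $J$ over the segment $[\theta',\theta]$. Subtracting the two flows gives
$$\dot\omega=(G(\theta)-G(\theta'))\,r(\theta)+G(\theta')e,\qquad e=-\bar J\omega+r_\alpha(\theta')\mathbf 1_\alpha , \tag{18}$$
where $\mathbf 1_\alpha$ is the $\alpha$th coordinate vector. Lemma D.1 and Proposition C.1 give
$$|r_\alpha(\theta')|\le C\iota,\qquad \|\bar J\|\le C,\qquad \|(G(\theta)-G(\theta'))r(\theta)\|\le\big(C\|r(\theta)\|+\varepsilon\big)\|\omega\|. \tag{19}$$

**Lemma D.2.** Fix $A$ and $T$. With high probability, at every $t\le T$ with $\int_0^t\|r\|\le A$, we have $\max_\alpha\|\omega_\alpha(t)\|\le C\iota$, and $\theta(t)$ is $\frac12$-regular.

*Proof.* While (17) holds, (18) and (19) give $\|\dot\omega\|\le C(\|\omega\|+\iota)$. Grönwall's inequality gives $\|\omega\|\le C\iota$. By (16), the last two conditions in (17) then hold strictly, for all $\alpha$. By continuity, neither can be the first to fail. ∎

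### D.2 Proof of Theorem 3.2

We have $\tau_1\ge c$, $\|v_{kk}\|\ge c$ and $\|v_{kj}\|\le C$. Induction in (3) shows that $\phi_k(R)\asymp\|R\|^{2^k}$ for $\|R\|\ge C$, because the term $j=k$ dominates $p_{k+1}$. So $\Phi(R)-\langle r(0),R\rangle$ has bounded sublevel sets and is bounded below by a constant $-C_1$, uniformly in $n$. Consequently, $\bar R$ stays bounded and
$$\int_0^\infty\|\dot{\bar R}\|^2dt\le C_1 .$$

Take $A=\sqrt{C_1T}+1$. Run (1) until time $T$, or until $\int\|r\|$ reaches $A$. Proposition C.1(b) rules out blow-up before then. By Lemma D.2, Lemma C.2 applies with $u=r$, and gives
$$\dot R=r\approx r(0)-\nabla\Phi(R).$$
On bounded sets, $\nabla\Phi$ is Lipschitz uniformly in $n$. Grönwall's inequality yields $R\approx\bar R$, and hence $r\approx\dot{\bar R}$.

By Cauchy–Schwarz, $\int\|r\|\le\sqrt{C_1T}+\varepsilon<A$. The flow therefore reaches time $T$. The three approximations follow from Lemma C.2, and we may take $C_\lambda=C_1+1$. ∎

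## E Analysis for large gain

In this appendix, the constants in $O(\cdot)$ and $\asymp$ do not depend on $\lambda$. Since $\lambda$ is fixed as $n\to\infty$, errors $\varepsilon$ can be absorbed into terms $O(1/\rho)$.

### E.1 Rescaling and positivity of the kernel

Put $\rho_k=\rho^{2^k-1}$, so that $\rho_0=1$ and $\rho_{L+1}=\lambda$. Rescale by
$$R=\frac\rho\lambda\hat R,\qquad p_k(R)=\frac{\rho^{2^{k-1}}}\lambda\hat p_k(\hat R),\qquad \phi_k(R)=\frac{\rho^{2^k}}{\lambda^2}\hat\phi_k(\hat R).$$
The recursion (3) becomes
$$\hat p_{k+1}=\rho_k^{-1}Z_k\hat R+\sum_{j\le k}\rho^{2^j-2^k}\hat\phi_j\,v_{kj},\qquad \hat\phi_k=\frac12\|\hat p_k\|^2+\frac{\tau_k}2\rho^{2-2^k}\|\hat R\|^2 .$$

Let $\Theta=K_0+\tau_1I$, whose eigenvalues are $\asymp1$. Define
$$Q=\tfrac12\hat R^\top\Theta\hat R,\qquad a_1=\kappa_1Q,\qquad a_{k+1}=\tfrac12\kappa_{k+1}\|b_k\|^2a_k^2 .$$
By induction, $\hat p_{k+1}=a_kb_k+O(1/\rho)$ for $k\ge1$. This holds for values and first derivatives, uniformly on bounded sets of $\hat R$. In particular,
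$$\nabla\Phi(R)=\nabla\Phi_\infty(\hat R)+O(1/\rho),\qquad \Phi_\infty=\tfrac12\|b_L\|^2a_L^2=c_*Q^{2^L}, \tag{20}$$
where $c_*\asymp1$. The function $\Phi_\infty$ is convex.

**Lemma E.1.** Fix $0<c_1<C_1$. There are $c_2,\lambda_1>0$ such that the following holds for each fixed $\lambda\ge\lambda_1$, each fixed $M$, and large $n$. Suppose $\theta\in\mathcal B_M$ is regular and satisfies (11) for some $R$ with $c_1\le\|\hat R\|\le C_1$. Then
$$\mathcal K(\theta)\succeq c_2\lambda/\rho,$$
and there are positive numbers $\mu_k\asymp1$ such that
$$s^k_\alpha(\theta)=s^k_\alpha+\rho_k^{-1}\big(\mu_kD^k_\alpha b_k+O(1/\rho)\big). \tag{21}$$

*Proof.* Here $a_k\asymp1$. For $k\ge1$, the relations (11) read
$$\begin{aligned}
w(\theta)&=w+\rho_L^{-1}\big(a_Lb_L+O(1/\rho)\big),\\
W_{k+1}(\theta)&=(\rho_{k+1}/\rho_k)\big(a_kb_{k+1}b_k^\top+O(1/\rho)\big)\qquad(k<L),\\
Z_k(\theta)&=\rho_k\big(b_k\nabla a_k^\top+O(1/\rho)\big).
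\end{aligned}$$
By Lemma B.1(b) and Proposition C.1(c), we may replace $D^k_\alpha(\theta)$ by $D^k_\alpha$ when it acts on $w$, $b_k$ or $W_{k+1}^\top s^{k+1}_\alpha$. This proves (21) for $k=L$, with $\mu_L=a_L$.

Assume (21) at layer $k+1$, and multiply it by $D^k_\alpha(\theta)W_{k+1}(\theta)^\top$. Since $\langle b_{k+1},s^{k+1}_\alpha\rangle\approx0$, (11) shows that the first term becomes $\approx s^k_\alpha$. By Lemma B.1(d), the second term takes the required form with
$$\mu_k=\mu_{k+1}\,a_k\,\kappa_{k+1}\|b_{k+1}\|^2 .$$

Now substitute (21) into (2). By (P4), we may replace $\Delta_k(\theta)$ by $\Delta_k$. The initial signals $S_k$ contribute $\approx0$. To see this, write $Z_{k-1}(\theta)^\top Z_{k-1}(\theta)$ as $K_{k-1}$ plus a matrix of bounded Frobenius norm. Lemma B.3 handles the first part. The entrywise bound on $S_k^\top\Delta_k$ in Lemma B.1(b) handles the second.

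Since $\rho_{k-1}^2/\rho_k=1/\rho$, another application of (P4) gives
$$\mathcal K(\theta)=Z_L(\theta)^\top Z_L(\theta)+\frac\lambda\rho\Big(\mu_1\,\Gamma_1\odot K_0+\sum_{k=2}^L\mu_k\|b_{k-1}\|^2\,\Gamma_k\odot\big(\nabla a_{k-1}\nabla a_{k-1}^\top\big)+O(1/\rho)\Big).$$
By Lemma B.1(d), $\Gamma_k$ is entrywise within $\varepsilon$ of a positive semidefinite matrix. Each term with $k\ge2$ is therefore within $\varepsilon$ of a positive semidefinite matrix in Frobenius norm. Finally, $\Gamma_1\odot K_0\succeq c$ by Lemma B.3. The claim follows for large $\rho$. ∎

### E.2 Proof of Theorem 3.3

**Choice of constants.** We have $\|r(0)\|\asymp1$ and $\|\nabla\Phi_\infty(\hat R)\|\asymp\|\hat R\|^{2^{L+1}-1}$. So there are $c_1,C_1>0$, independent of $\lambda$, such that
$$\|r(0)-\nabla\Phi_\infty(\hat R)\|\le\|r(0)\|/2\quad\Longrightarrow\quad 2c_1\le\|\hat R\|\le C_1-c_1. \tag{22}$$
Take $c_2$ from Lemma E.1, and put $\gamma=c_2\lambda/\rho$. Choose a constant $\eta_0>0$ with $\eta_0\le\|r(0)\|/4$ and $\eta_0/c_2\le\min(c_1/2,1)$.

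**Reaching a positive kernel.** Consider the gradient flow of $\Phi_\infty-\langle r(0),\cdot\rangle$ from $0$. It stays in a bounded set. Its speed is nonincreasing by convexity, and its squared speed has integral $O(1)$. So its speed is at most $\eta_0/2$ at some time $\hat T=O(1)$.

Set $T=\hat T\rho/\lambda$. By (20) and Grönwall's inequality, the rescaled flow $\bar R$ follows this convex flow to within $O(1/\rho)$ up to rescaled time $\hat T$. For $\lambda_0$ large, Theorem 3.2 then gives
$$\sup_{t\le T}\|r(t)\|=O(1),\qquad \|r(T)\|\le\eta_0 .$$
It also shows that $\hat R(T)$ satisfies the hypothesis of (22), where $R(t)=\int_0^tr$. Fix a constant $A\ge\int_0^T\|r\|+2$.

Let $t_*$ be the largest time in $[T,\log^2n]$ such that, throughout $[T,t_*]$,
$$\theta(t)\text{ is 1-regular},\qquad \int_0^t\|r\|\le A,\qquad c_1\le\|\hat R(t)\|\le C_1. \tag{23}$$
Lemma D.2 gives regularity on $[0,T]$. Lemmas C.2 and E.1 thus give $\mathcal K\succeq\gamma$ on $[T,t_*]$, so that
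$$\|r(t)\|\le\eta_0e^{-\gamma(t-T)},\qquad \|\hat R(t)-\hat R(T)\|\le\eta_0/c_2. \tag{24}$$
The last two conditions of (23) therefore hold strictly. It remains to show the same for the first.

**Regularity up to time $t_*$.** In this step and the next, $C$ may depend on $\lambda$. We return to (18), assuming as before that $\|\omega\|\le\log n/\sqrt n$. For $t\in[T,t_*]$, Proposition C.1(a) shows that every $\tilde\theta$ on the segment $[\theta'(t),\theta(t)]$ is regular and satisfies (11) with $R(t)$. Hence $\mathcal K(\tilde\theta)\succeq\gamma$.

Put $G_*=G(\theta(t_*))$. By (24), $\|\theta(t)-\theta(t_*)\|\le Ce^{-\gamma t}$. Proposition C.1(c) then gives
$$\|G(\tilde\theta)-G_*\|\le m(t):=Ce^{-\gamma t}+\varepsilon,\qquad \int_0^{\log^2n}m(t)\,dt\le C .$$
Averaging $J(\tilde\theta)G_*$ over the segment, we find a constant $T_2\ge T$ such that
$$\bar JG_*\succeq\gamma/2\qquad\text{for }t\ge T_2 .$$
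Lemma D.2 gives $\|\omega\|\le C\iota$ up to time $\min(T_2,t_*)$.

For $t\in[T_2,t_*]$, decompose $\omega=G_*u+\omega'$, where $u(t)=\int_{T_2}^te$. By (18),
$$\dot u=-\bar JG_*u-\bar J\omega'+r_\alpha(\theta')\mathbf 1_\alpha,\qquad \dot\omega'=(G(\theta)-G(\theta'))\,r(\theta)+(G(\theta')-G_*)e .$$
The first equation is contracting, so
$$\|u(t)\|\le C\Big(\iota+\sup_{T_2\le s\le t}\|\omega'(s)\|\Big).$$
The second equation, with (19) and (24), now gives
$$\|\dot\omega'(t)\|\le Cm(t)\Big(\iota+\sup_{T_2\le s\le t}\|\omega'(s)\|\Big).$$
Since $m$ has bounded integral, Grönwall's inequality yields $\|\omega\|\le C\iota$. By continuity, the assumed bound $\log n/\sqrt n$ is never reached. This holds for every $\alpha$, so (16) shows that $\theta$ is $\frac12$-regular up to $t_*$. We conclude that $t_*=\log^2n$.

**All later times.** Lemma E.1 applies throughout the ball of radius $n^{-1/2}$ around $\theta(t_*)$, with $R=R(t_*)$. While the flow stays in this ball, its residual continues to decay at rate $\gamma$. It can then travel at most $Ce^{-\gamma\log^2n}=o(n^{-1/2})$, so it never leaves. The first bound in (24) thus holds for all $t\ge T$, and the weights converge. Since $\gamma T=c_2\hat T=O(1)$, this proves (a).

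**Alignment.** We have shown that (21) and $\delta^k_\alpha(t)\approx\delta^k_\alpha$ hold for all $t\ge T$. Lemma B.1(d) gives
$$\cos\angle(D^k_\alpha b_k,\delta^k_\alpha)\approx\frac{1+\nu_k}{(1+\nu_k)^{1/2}\prod_{j=k}^L(1+\nu_j)^{1/2}}=\prod_{j=k+1}^L(1+\nu_j)^{-1/2}.$$
This proves the second display in (b).

Since $\langle s^k_\alpha,\delta^k_\alpha\rangle\approx0$, the inner product $\langle s^k_\alpha(t),\delta^k_\alpha(t)\rangle$ is positive and $\asymp\rho_k^{-1}$. Both vectors have norm $O(1)$, which proves the first display. ∎

### E.3 Proof of Theorem 3.4

Append the $n$ fresh inputs to the training inputs, keeping the normalization $1/\sqrt n$ and the numbers $\tau_k$. The estimates of Appendices B and C used in Lemma C.2 hold for these $2n$ inputs, with different constants.

In this enlarged system, the training path solves $\dot\theta=G(\theta)u$ with $u=(r,0)$. The path is independent of the fresh inputs, so Lemma D.1 makes it regular at those inputs too.

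Apply Lemma C.2 and (20) at $t_*=\log^2n$, where $r(t_*)\approx0$. Write $Z_0'$ and $F'$ for the normalized fresh inputs and their predictions. Put $a=2^Lc_*Q(\hat R)^{2^L-1}$. The training and fresh blocks give, respectively,
$$r(0)=a\,\Theta\hat R+O(1/\rho),\qquad F'(t_*)-F'(0)=a\,Z_0'^\top Z_0\hat R+O(1/\rho).$$
Eliminating $a\hat R$ yields
$$F'(t_*)-F'(0)=Z_0'^\top Z_0\Theta^{-1}r(0)+O(1/\rho).$$
Since $\tau_1=\nu_1d/n$, we have $Z_0\Theta^{-1}r(0)=\hat u$. Finally, $F'(\infty)\approx F'(t_*)$ by Proposition C.1(a). Taking squared norms proves the theorem. ∎
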